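\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{hyperref}

\title{The Error of the Tropical Formula for Constrained Minimax Location with Non-Chebyshev Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\maketitle

\begin{abstract}
We consider the minimax problem of placing $n$ facilities near given points of a finite-dimensional normed space, subject only to upper bounds on their mutual distances. With Chebyshev distance, the minimum is given by a known formula of tropical algebra. With any norm, the same formula is a lower bound, and we examine the worst ratio $K(n)$ of the minimum to this bound. We prove that $K(n)\geq\sqrt{n/2}-2$ whenever the unit ball is not a parallelotope, and that $K(n)=n-1$ whenever it is not a polytope. On the plane, exactly three cases occur: the ratio is $1$ for parallelograms, of order $\sqrt{n}$ for all other polygons, and $n-1$ otherwise. The ratio is $\sqrt{3n/2}+O(1)$ for the tropical distance on the plane, and of order $\sqrt{n}$ for rectilinear distance in each fixed dimension $d\geq3$. Finally, we construct a polyhedral norm in three dimensions for which the ratio is of order $n$.
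\end{abstract}

\section{Introduction}

Tropical algebra, in which the maximum plays the role of addition, turns many minimax problems into problems about matrices and vectors; see Cuninghame-Green \cite{CG} and Butkovi\v{c} \cite{Butkovic}. In location analysis, this often replaces an iterative procedure by an explicit formula.

A result of this kind is due to Krivulin \cite{K14}. He minimizes the largest Chebyshev distance from a vector $\bm{x}$ to given points under the constraints $x_{j}+b_{ij}\leq x_{i}$ and bounds on the coordinates. Without the bounds, the minimum is $(\bm{q}^{-}\bm{B}^{\ast}\bm{p})^{1/2}$, where $\bm{B}^{\ast}$ is the Kleene star of the matrix $(b_{ij})$, and the vectors $\bm{p}$ and $\bm{q}$ are formed from the points. Later papers \cite{K17,K20} add weights and further constraints, and cover the rectilinear plane, which is isometric to the Chebyshev plane.

If the matrix is symmetric, the coordinates of $\bm{x}$ can be regarded as $n$ facilities on a line with bounds on their mutual distances. The formula then involves only distances between given points and shortest paths in the graph of the constraints. In this form it is related to the separation conditions of Francis, Lowe and Ratliff \cite{FLR}, which characterize consistent distance constraints on trees, in Chebyshev spaces and on the rectilinear plane; see also Erkut, Francis and Tamir \cite{EFT}.

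In all these spaces, pairwise intersecting balls have a common point. Among finite-dimensional normed spaces, only Chebyshev spaces have this property (Nachbin \cite{Nachbin}, Hanner \cite{Hanner}), and so the formula is not expected to be exact for other norms. This leaves open whether it is correct up to a constant factor. Such a factor does not follow from the equivalence of norms, because a change of norm also changes the feasible set. We are not aware of earlier estimates of the error. A related question, on the growth of the Lipschitz constant when a map is extended to finitely many new points, is studied by Basso \cite{Basso}.

In this paper, we show that the formula is correct up to a factor independent of $n$ for no finite-dimensional norm other than a Chebyshev norm. We consider problems whose only constraints are the bounds on mutual distances. The worst ratio of the minimum to the value of the formula is at least $\sqrt{n/2}-2$ for every non-Chebyshev norm, however close to a Chebyshev norm it is, and equals $n-1$ for every non-polyhedral norm. The order $\sqrt{n}$ is exact for all non-Chebyshev polygonal norms on the plane and for rectilinear distance in each dimension $d\geq3$. It is not exact for all polyhedral norms: we give one in three dimensions with a linear ratio.

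The proofs use networks of strings under tension. Lower bounds come from networks in which a small external load stretches many strings. The bound of order $\sqrt{n}$ comes from comparing the areas of the force polygons at the nodes with the area of the polygon of the loads.

Section~\ref{S-PDN} states the problem and fixes the notation. Section~\ref{S-NF} contains the auxiliary results on networks. In Section~\ref{S-EB}, we recall the Chebyshev solution, prove the main bounds, examine particular distances and construct the three-dimensional example. Section~\ref{S-ALA} gives consequences for more general location models.

\section{Preliminary Definitions and Notation}
\label{S-PDN}

Throughout, $X$ is a real normed space of finite dimension $d\geq1$, and $n\geq2$. The norms in $X$ and in the dual space $X^{\ast}$ are both written $\|\cdot\|$.

\subsection{The Problem and the Tropical Formula}

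In the semifield $\mathbb{R}_{\max,+}$, the sum $\oplus$ is the maximum and the product is the ordinary sum. For a real column vector $\bm{q}$, the row vector $\bm{q}^{-}$ has the entries $-q_{i}$, and the power $1/2$ means division by two.

Let $\bm{B}=(b_{ij})$ be a symmetric matrix of order $n$ with $-\infty\leq b_{ij}\leq0$ and $b_{ii}=0$. Its Kleene star is $\bm{B}^{\ast}=\bm{I}\oplus\bm{B}\oplus\cdots\oplus\bm{B}^{n-1}=(b_{ij}^{\ast})$. Thus $-b_{ij}^{\ast}$ is the length of a shortest path from $i$ to $j$ when the edges have the lengths $-b_{ij}$.

Given points $r_{1},\ldots,r_{n}\in X$, the problem is to find $x_{1},\ldots,x_{n}\in X$ that
\begin{equation}
\begin{aligned}
&\text{minimize}&&\max_{1\leq i\leq n}\|x_{i}-r_{i}\|,\\
&\text{subject to}&&\|x_{i}-x_{j}\|+b_{ij}\leq0,\qquad i,j=1,\ldots,n.
\end{aligned}
\label{P-main}
\end{equation}
The problem is feasible, since all $x_{i}$ may coincide. We denote its minimum by $\mu$ and define the \emph{tropical value}
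\begin{equation}
\theta=\frac{1}{2}\max_{1\leq i,j\leq n}\bigl(b_{ij}^{\ast}+\|r_{i}-r_{j}\|\bigr).
\label{E-theta}
\end{equation}

Feasible points satisfy $\|x_{i}-x_{j}\|\leq-b_{ij}^{\ast}$, and hence $0\leq\theta\leq\mu$ by the triangle inequality. If $\theta=0$, then the points $r_{i}$ are feasible and $\mu=0$. We put
$$
K_{X}(n)=\sup\mu/\theta,
$$
where the supremum is over all problems with $n$ facilities in $X$ and $\theta>0$. This function is nondecreasing, as one can always add an unconstrained facility.

In the proof of an upper bound on $K_{X}(n)$, we may assume that
\begin{equation}
\mu>0,\qquad b_{ij}<0\quad\text{for all }i\ne j.
\label{I-reg}
\end{equation}
Indeed, subtracting $\varepsilon>0$ from the off-diagonal entries does not increase $\theta$, and the new minimum tends to $\mu$ as $\varepsilon\to0$ by compactness.

\subsection{Norms and Functionals}

A functional $F\in X^{\ast}$ is \emph{aligned} with a vector $u$ if $F(u)=\|F\|\|u\|$. The equality $\|u+v\|=\|u\|+\|v\|$ holds if and only if some non-zero functional is aligned with both $u$ and $v$. A non-zero vector is \emph{smooth} if only one functional of norm one is aligned with it. Smooth vectors are dense, because a convex function is differentiable almost everywhere.

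The norm is \emph{polyhedral} if its unit ball is a polytope. Then $\|x\|=\max_{a}|\phi_{a}(x)|$, where $\pm\phi_{1},\ldots,\pm\phi_{N}$ are the vertices of the dual ball. The norm is \emph{Chebyshev} if the unit ball is a parallelotope, that is, if $X$ is isometric to $\ell_{\infty}^{d}$. The space with rectilinear distance is denoted by $\ell_{1}^{d}$.

\subsection{Convex Polygons}

A finite family $\mathcal{F}$ of vectors is \emph{balanced} if its sum is zero. When placed head to tail in the counterclockwise order of their directions, the members of a balanced family in $\mathbb{R}^{2}$ bound a convex polygon, possibly degenerate. We denote its area by $A(\mathcal{F})$. The area depends continuously on the members. The polygon of a union of balanced families is the Minkowski sum of their polygons, and so its area is at least the sum of their areas.

We also use three classical facts \cite{YB}. The distance from the centroid of a convex polygon to a supporting line is at least one third of the width across that line. A hexagon of perimeter $1$ has area at most $\sqrt{3}/24$. A convex figure of minimal width $\omega$ has area at least $\omega^{2}/\sqrt{3}$ (P\'{a}l \cite{Pal}).

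\section{Networks of Forces}
\label{S-NF}

We now describe the objects dual to problem \eqref{P-main}. Both string models and duality are traditional in multifacility location \cite{FLR,EHR}.

A \emph{network} consists of nodes $1,\ldots,n$ with positions $y_{i}\in X$, not necessarily distinct, and of arcs $e=(i,j)$ with $y_{i}\ne y_{j}$, at most one for each pair of nodes. Each arc carries a \emph{force} $F_{e}\in X^{\ast}$ aligned with $y_{j}-y_{i}$. An arc may be reversed if the sign of its force is changed. The \emph{load} at node $i$ and the \emph{total load} are
$$
L_{i}=\sum_{e\text{ enters }i}F_{e}-\sum_{e\text{ leaves }i}F_{e},
\qquad
\Lambda=\sum_{i=1}^{n}\|L_{i}\|.
$$
For all $v_{1},\ldots,v_{n}\in X$, we have
\begin{equation}
\sum_{i=1}^{n}L_{i}(v_{i})=\sum_{e=(i,j)}F_{e}(v_{j}-v_{i}).
\label{E-work}
\end{equation}

The family $\mathcal{L}$ of all loads is balanced. So is the family $\mathcal{F}_{i}$ that consists of $L_{i}$, of $F_{e}$ for the arcs leaving $i$, and of $-F_{e}$ for the arcs entering $i$.

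A path has distinct nodes and may follow arcs in either direction. It is \emph{geodesic} if its length equals the distance in $X$ between its ends. Every part of a geodesic path is geodesic.

\subsection{Networks and the Minimum}

All our lower bounds follow from the next statement.

\begin{lemma}
\label{L-lower}
In a network with $n$ nodes, let some arcs be marked, and let $W>0$ be the sum of the norms of their forces. If no geodesic path contains more than $k$ marked arcs, then $K_{X}(n)\geq2W/(k\Lambda)$.
\end{lemma}
\begin{proof}
Put $r_{i}=y_{i}$. For an arc between $i$ and $j$, let $-b_{ij}$ be its length, decreased by a small $\varepsilon>0$ if the arc is marked. For the other pairs $i\ne j$, let $b_{ij}=-\infty$.

A geodesic path is shortened by at most $k\varepsilon$. If $\varepsilon$ is small enough, each of the finitely many other paths remains longer than the distance between its ends. Hence $\theta\leq k\varepsilon/2$. For an optimal solution, \eqref{E-work} gives
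$$
\mu\Lambda\geq\sum_{i}L_{i}(r_{i}-x_{i})\geq\sum_{e=(i,j)}\|F_{e}\|\bigl(\|r_{j}-r_{i}\|-\|x_{j}-x_{i}\|\bigr)\geq\varepsilon W,
$$
and the result follows.
\end{proof}

A network with positions $x_{i}$ is called a \emph{certificate} for problem \eqref{P-main} if every arc $(i,j)$ has length $-b_{ij}$, the total load is $1$, and $\sum_{i}L_{i}(r_{i}-x_{i})\geq\mu$.

\begin{lemma}
\label{L-cert}
Under conditions \eqref{I-reg}, every optimal solution of \eqref{P-main} is the set of positions of a certificate.
\end{lemma}
\begin{proof}
We minimize $t$ subject to $\|r_{i}-x_{i}\|\leq t$ and to $\|x_{j}-x_{i}\|\leq-b_{ij}$ for the pairs $i<j$ with finite $b_{ij}$. This convex program is strictly feasible, and so has Kuhn--Tucker multipliers $\lambda_{i}\geq0$ and $\sigma_{ij}\geq0$, where $\sum_{i}\lambda_{i}=1$.

By \eqref{I-reg}, each active constraint involves the norm of a non-zero vector. The subgradients of the norm at such a vector are the aligned functionals of norm one. Let $g_{i}$ and $g_{ij}$ be the subgradients at $r_{i}-x_{i}$ and $x_{j}-x_{i}$ that occur in the stationarity condition. Take an arc $(i,j)$ with force $\sigma_{ij}g_{ij}$ whenever $\sigma_{ij}>0$. Stationarity in $x_{i}$ reads $L_{i}=\lambda_{i}g_{i}$, which gives $\Lambda=1$ and $\sum_{i}L_{i}(r_{i}-x_{i})=\mu$.
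\end{proof}

\subsection{Bounds on the Forces}

The first bound is obtained with a radial vector field, as in the monotonicity formula for stationary networks in Euclidean space \cite{AA}.

\begin{lemma}
\label{L-force}
Every network with $n$ nodes satisfies $2\sum_{e}\|F_{e}\|\leq(n-1)\Lambda$.
\end{lemma}
\begin{proof}
Let $Y(u)=u/\|u\|$ for $u\ne0$, and $Y(0)=0$. Suppose that $F$ is aligned with $v-u\ne0$. We claim that $F(Y(v)-Y(u))\geq0$. By symmetry, we may assume $\|u\|\leq\|v\|$. Then
$$
\|v\|\bigl(Y(v)-Y(u)\bigr)=(v-u)-(\|v\|-\|u\|)Y(u),
$$
and the value of $F$ on this vector is at least $\|F\|(\|v-u\|-\|v\|+\|u\|)\geq0$.

Fix a node $z$ and apply \eqref{E-work} with $v_{i}=Y(y_{i}-y_{z})$. All terms on the right are nonnegative, and an arc incident with $z$ contributes $\|F_{e}\|$. The left side is at most $\Lambda-\|L_{z}\|$. It remains to sum over $z$.
\end{proof}

The second bound rests on Maxwell's reciprocal diagram \cite{Maxwell}. Inequalities of the same nature for Euclidean stresses are used by Serre \cite{Serre} to estimate collisions of hard spheres.

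\begin{lemma}
\label{L-area}
Let $X=\mathbb{R}^{2}$ have a smooth and strictly convex norm, and identify $X^{\ast}$ with $\mathbb{R}^{2}$. Then every network satisfies $\sum_{i}A(\mathcal{F}_{i})\leq A(\mathcal{L})$.
\end{lemma}
\begin{proof}
A non-zero force is aligned with $u\ne0$ exactly when it is an outer normal to the unit disc at $u/\|u\|$. Therefore, the directions of vectors and of aligned forces determine each other, and have the same cyclic order.

Draw each arc with a non-zero force as a segment. Draw each non-zero load $L_{i}$ as a ray that starts at $y_{i}$, has the direction with which $L_{i}$ is aligned, and carries the force $L_{i}$. Cut the segments and rays at the node positions and crossing points. Merge coinciding pieces and add their forces, which have one direction when the pieces are equally oriented. The result is a plane graph with bounded and unbounded edges.

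Before merging, the forces on the edges oriented away from a vertex $z$ consist of the families $\mathcal{F}_{i}$ with $y_{i}=z$, apart from zero members, and of pairs $F,-F$ from the segments and rays passing through $z$. Hence they are balanced, and the area $A_{z}$ of their polygon is at least the sum of $A(\mathcal{F}_{i})$ over these $i$.

Since all vertices are balanced and the plane is simply connected, we can assign a vector $U$ to each face so that the force on every oriented edge equals $U_{\mathrm{left}}-U_{\mathrm{right}}$. A small counterclockwise circle around $z$ crosses the edges in the cyclic order of their forces. The values of $U$ along it therefore run counterclockwise around the polygon of $z$, and
$$
2A_{z}=\sum\det(U_{\mathrm{right}},U_{\mathrm{left}}),
$$
where the sum is over the edges oriented away from $z$.

When we sum over $z$, the two terms of each bounded edge cancel. A large circle crosses the unbounded edges in the cyclic order of their directions. By the same argument, the remaining terms add up to $2A(\mathcal{L})$.
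\end{proof}

For a polyhedral norm, an arc need not determine the direction of its force. We avoid this difficulty by choosing a suitable certificate. For a vector or a family in $\mathbb{R}^{d}$, the superscript $st$ denotes the projection to the coordinates $s$ and $t$.

\begin{lemma}
\label{L-good}
Let $X$ be $\mathbb{R}^{2}$ with a polyhedral norm, or $\ell_{1}^{d}$. Under conditions \eqref{I-reg}, problem \eqref{P-main} has a certificate such that
\begin{equation}
\sum_{i=1}^{n}A(\mathcal{F}_{i}^{st})\leq A(\mathcal{L}^{st}),\qquad1\leq s<t\leq d.
\label{I-area}
\end{equation}
\end{lemma}
\begin{proof}
On the plane, we approximate the norm by $(\sum_{a}|\phi_{a}(x)|^{\gamma})^{1/\gamma}$ with $\gamma\to\infty$. For these norms, all networks satisfy \eqref{I-area} by Lemma~\ref{L-area}.

We approximate $\ell_{1}^{d}$ by $\ell_{\gamma}^{d}$ with $\gamma\downarrow1$. Here a force aligned with $u\ne0$ is a nonnegative multiple of the vector with entries $|u_{s}|^{\gamma-1}\operatorname{sgn}u_{s}$. If an arc projects to a point, its force projects to zero. After deleting such arcs, the projection of a network is a network in $\ell_{\gamma}^{2}$, and \eqref{I-area} holds again.

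Solve problem \eqref{P-main} with the same $r_{i}$ and $\bm{B}$ for the approximating norms. The optimal solutions are bounded, and so converge along a subsequence. The limit is feasible for the original norm, and therefore the minima converge to a number not less than $\mu>0$. Lemma~\ref{L-cert} eventually provides certificates, whose forces are bounded by Lemma~\ref{L-force}. Along a further subsequence, the set of arcs is constant and the forces converge. Alignment, the conditions on a certificate and \eqref{I-area} all pass to the limit.
\end{proof}

\section{Error Bounds}
\label{S-EB}

We first recall the case where the tropical value is exact. We then prove bounds for arbitrary norms, find the order of the error for particular distances, and conclude with an example.

\subsection{Previous Results}

The following statement is the special case of the solution in \cite{K14} that we need.

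\begin{theorem}[Krivulin]
\label{T-K}
Let $\bm{B}$ be as above and $\bm{p},\bm{q}\in\mathbb{R}^{n}$. In terms of $\mathbb{R}_{\max,+}$, the minimum of $\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}$ over the vectors $\bm{x}\in\mathbb{R}^{n}$ with $\bm{B}\bm{x}\leq\bm{x}$ is $(\bm{q}^{-}\bm{B}^{\ast}\bm{p})^{1/2}$.
\end{theorem}

With $\bm{p}=\bm{q}=(r_{i})$, this says that $\mu=\theta$ for $X=\mathbb{R}$. In $\ell_{\infty}^{d}$, both $\mu$ and $\theta$ are the maxima of their values for the separate coordinates. Hence $K_{X}(n)=1$ for every Chebyshev norm.

\subsection{New Bounds for Arbitrary Norms}

We begin with the largest possible error.

\begin{theorem}
\label{T-linear}
For every norm, $K_{X}(n)\leq n-1$. If the norm is not polyhedral, then $K_{X}(n)=n-1$.
\end{theorem}
\begin{proof}
Assume \eqref{I-reg} and take a certificate. By \eqref{E-work} with $v_{i}=r_{i}-x_{i}$ and Lemma~\ref{L-force},
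$$
\mu\leq\sum_{e=(i,j)}\|F_{e}\|\bigl(\|r_{j}-r_{i}\|+b_{ij}\bigr)\leq2\theta\sum_{e}\|F_{e}\|\leq(n-1)\theta.
$$

Now consider the functionals of norm one aligned with smooth vectors. If there are finitely many, the norm equals their maximum on a dense set, and so is polyhedral. Otherwise, for each $\eta>0$, there are two of them, $\phi\ne\psi$, with $\|\phi-\psi\|<\eta$. The corresponding smooth vectors $u$ and $v$ have no common non-zero aligned functional, and thus $\|u+v\|<\|u\|+\|v\|$.

Take a path with $n$ nodes whose arcs have the vectors $u,v,u,\ldots$ and the forces $\phi,\psi,\phi,\ldots$, and mark all arcs. Lemma~\ref{L-lower} applies with $k=1$, $W=n-1$ and $\Lambda\leq2+(n-2)\eta$. We let $\eta\to0$.
\end{proof}

For polyhedral norms, we replace the path by a two-dimensional pattern. A \emph{junction} consists of non-zero vectors $u_{a}$ and non-zero functionals $G_{a}$ aligned with them such that
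$$
\sum_{a}G_{a}=0,
\qquad
\|u_{a}-u_{a'}\|<\|u_{a}\|+\|u_{a'}\|\quad\text{for }a\ne a'.
$$
The next network has the pattern of the honeycombs of Knutson and Tao \cite{KT}.

\begin{lemma}
\label{L-honey}
If $X$ has a junction of three vectors, then $K_{X}(n)\geq\sqrt{3n/2}-4$.
\end{lemma}
\begin{proof}
For $m\geq1$, take as nodes the integer triples $z$ with entries between $1-m$ and $m$ and with sum $1$ or $2$. There are $3m^{2}$ triples of each kind. Place $z$ at $z_{1}u_{1}+z_{2}u_{2}+z_{3}u_{3}$. From each triple with sum $1$ and $z_{a}<m$, draw an arc of type $a$ to the triple obtained by increasing $z_{a}$ by one. This arc has the vector $u_{a}$, and we give it the force $G_{a}$.

For each $a$, exactly $m$ nodes of each kind lack an arc of type $a$, and there are $3m^{2}-m$ such arcs. Since $\sum_{a}G_{a}=0$, the load at a node is, up to sign, the sum of the missing forces. We mark all arcs and obtain
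$$
W=(3m^{2}-m)\sum_{a}\|G_{a}\|,
\qquad
\Lambda\leq2m\sum_{a}\|G_{a}\|.
$$
The ends of a path with two arcs differ by $u_{a}-u_{a'}$ with $a\ne a'$, and so it is not geodesic. Lemma~\ref{L-lower} with $k=1$ gives $K_{X}(6m^{2})\geq3m-1$. For $n\geq6$, take $m=\lfloor\sqrt{n/6}\rfloor$. For smaller $n$, the bound is trivial.
\end{proof}

We now show that no norm lies between exactness and an error of order $\sqrt{n}$. We use a theorem of Hansen and Lima \cite{HL}: if any three pairwise intersecting closed balls in $X$ have a common point, then $X$ is isometric to a space obtained from copies of $\mathbb{R}$ by repeated $\ell_{1}$- and $\ell_{\infty}$-sums.

\begin{theorem}
\label{T-gap}
If the norm is not Chebyshev, then $K_{X}(n)\geq\sqrt{n/2}-2$.
\end{theorem}
\begin{proof}
We may assume $n>18$, since $K_{X}(n)\geq1$.

Suppose first that three balls with centers $u_{a}$ and radii $\rho_{a}$ intersect pairwise, but have no common point. The function $\max_{a}(\|u_{a}-x\|-\rho_{a})$ has a minimum $t>0$, attained at $x=0$ after a translation. The optimality condition provides functionals $G_{a}$ aligned with $u_{a}$, not all zero and with zero sum, such that $G_{a}\ne0$ implies $\|u_{a}\|=\rho_{a}+t$. For two indices with non-zero functionals,
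$$
\|u_{a}-u_{a'}\|\leq\rho_{a}+\rho_{a'}<\|u_{a}\|+\|u_{a'}\|.
$$
This inequality excludes $G_{a}=-G_{a'}$, and so all three functionals are non-zero. We have a junction, and the bound of Lemma~\ref{L-honey} is stronger than required for $n>18$.

Next, let $X=\ell_{1}^{3}$. The vectors
$$
u_{0}=(1,1,1),\quad u_{1}=(5,-1,-1),\quad u_{2}=(-1,5,-1),\quad u_{3}=(-1,-1,5)
$$
and their sign vectors $G_{a}$ form a junction, and $u_{1}+u_{2}+u_{3}=3u_{0}$. For each $z\in\{1,\ldots,m\}^{2}$, take a lower node at $z_{1}(u_{1}-u_{0})+z_{2}(u_{2}-u_{0})$, and an upper node at the same point shifted by $u_{0}$. Draw arcs from the lower node $z$ to those of the upper nodes $z$, $z+(1,0)$, $z+(0,1)$, $z-(1,1)$ that exist. Their vectors are $u_{0},u_{1},u_{2},u_{3}$, and we give them the forces $G_{0},G_{1},G_{2},G_{3}$.

There are $(2m-1)^{2}$ arcs, all of which we mark. The number of missing arc ends is $8m^{2}-2(2m-1)^{2}=8m-2$, and it bounds $\Lambda$ from above. As before, $k=1$, and thus
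$$
K_{X}(2m^{2})\geq(2m-1)^{2}/(4m-1)\geq m-1.
$$
The choice $m=\lfloor\sqrt{n/2}\rfloor$ proves the bound for $\ell_{1}^{3}$.

In the remaining case, $X$ is built as in the theorem of Hansen and Lima. We verify by induction that it has a projection of norm one onto a copy of $\ell_{1}^{3}$. Write $X$ as the sum of two smaller spaces of this class. If one of them is not Chebyshev, project onto it and use induction. Otherwise, the sum must be an $\ell_{1}$-sum. Since $\ell_{1}^{2}$ is isometric to $\ell_{\infty}^{2}$, one summand has dimension at least two. We can then project onto the $\ell_{1}$-sum of $\ell_{\infty}^{2}$ and $\mathbb{R}$, which is isometric to $\ell_{1}^{3}$.

If all $r_{i}$ lie in this subspace, the projection preserves feasibility and does not increase the objective function. Both $\mu$ and $\theta$ are therefore the same in $X$ as in $\ell_{1}^{3}$, which completes the proof.
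\end{proof}

\subsection{Particular Cases}

We now prove a matching upper bound for two common classes of distances.

\begin{theorem}
\label{T-sqrt}
Let $X$ be a plane with a polyhedral norm, or $\ell_{1}^{d}$. Then $K_{X}(n)\leq C\sqrt{n}$, where $C$ depends only on $X$.
\end{theorem}
\begin{proof}
We first choose Lipschitz functions $c_{1},\ldots,c_{N}$ on $X^{\ast}$ such that
\begin{equation}
F=\sum_{a}c_{a}(F)\phi_{a},
\qquad
\|F\|=\sum_{a}|c_{a}(F)|,
\qquad
c_{a}(\lambda F)=\lambda c_{a}(F)
\label{E-c}
\end{equation}
for all real $\lambda$. On the plane, we expand $F$ with nonnegative coefficients in two adjacent vertices of the dual polygon. For $\ell_{1}^{d}$, the dual vertices are the sign vectors $\sigma$. A functional $F\ne0$ is their combination with the nonnegative weights
$$
w_{\sigma}(F)=\|F\|\prod_{s=1}^{d}\frac{1+\sigma_{s}F_{s}/\|F\|}{2},
$$
whose sum is $\|F\|$. One of $w_{\sigma}(F)$ and $w_{-\sigma}(F)$ is always zero, and we take $c_{a}=w_{\phi_{a}}-w_{-\phi_{a}}$.

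Assume \eqref{I-reg}, take the certificate of Lemma~\ref{L-good}, and put $v_{i}=r_{i}-x_{i}$. If $F$ is aligned with $u$ and $c_{a}(F)\ne0$, then \eqref{E-c} forces $\phi_{a}(u)=\|u\|\operatorname{sgn}c_{a}(F)$. For fixed $a$, regard the numbers $c_{a}(F_{e})$ as a flow, where a negative value means flow against the arc. Along this flow, $\phi_{a}(x_{i})$ increases on each arc by the length of the arc.

The flow is thus acyclic. It decomposes into paths of total weight $\frac{1}{2}\sum_{i}|\delta_{a}(i)|$, where $\delta_{a}(i)$ is the inflow minus the outflow at $i$. For such a path from $i$ to $j$, the number $\phi_{a}(x_{j}-x_{i})$ is its length, which is at least $-b_{ij}^{\ast}$. Hence
$$
\phi_{a}(v_{j}-v_{i})\leq\|r_{j}-r_{i}\|+b_{ij}^{\ast}\leq2\theta.
$$
By \eqref{E-work}, it follows that
$$
\mu\leq\sum_{a}\sum_{e=(i,j)}c_{a}(F_{e})\phi_{a}(v_{j}-v_{i})\leq\theta\sum_{a,i}|\delta_{a}(i)|.
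$$
We define $\nu_{a}(i)=\sum_{F\in\mathcal{F}_{i}}c_{a}(F)=c_{a}(L_{i})-\delta_{a}(i)$, and use $\Lambda=1$ to write
\begin{equation}
\mu\leq\theta\Bigl(1+\sum_{a,i}|\nu_{a}(i)|\Bigr).
\label{I-nu}
\end{equation}

It remains to estimate $\nu_{a}(i)$ by areas. Let $|\cdot|$ denote the Euclidean length. Let $D_{i}$ be the minimum, over the lines through the origin, of the sum of the Euclidean distances from the members of $\mathcal{F}_{i}$ to the line. The orthogonal projections of the members to the line are balanced, and $c_{a}$ is linear on it. Hence $|\nu_{a}(i)|\leq C_{1}D_{i}$, where $C_{1}$ is a Lipschitz constant of all $c_{a}$.

For a non-zero $G\in\mathcal{F}_{i}$, the product of $|G|$ and the distance from $F$ to the line through $G$ is the area of the parallelogram spanned by $F$ and $G$. This area is at most $\sum_{s<t}|\det(F^{st},G^{st})|$. Since $D_{i}\leq\sum_{G}|G|$, we obtain
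$$
D_{i}^{2}\leq\sum_{G\in\mathcal{F}_{i}}|G|D_{i}\leq\sum_{s<t}\ \sum_{F,G\in\mathcal{F}_{i}^{st}}|\det(F,G)|.
$$

Consider a balanced plane family $\mathcal{F}$ with a nondegenerate polygon, and a member $G\ne0$. The sum $\sum_{F}|\det(F,G)|$ is $2|G|$ times the width of the polygon across $G$. It is at most $6|G|h_{G}$, where $h_{G}$ is the distance from the centroid to the line of the side $G$. Since $\sum_{G}|G|h_{G}=2A(\mathcal{F})$, the sum over all $F$ and $G$ is at most $12A(\mathcal{F})$. For a degenerate polygon, that sum is zero.

By \eqref{I-area}, we have $\sum_{i}D_{i}^{2}\leq12\sum_{s<t}A(\mathcal{L}^{st})$. The right side is bounded in terms of $X$, because $\Lambda=1$. The Cauchy--Schwarz inequality gives $\sum_{i}D_{i}\leq C_{2}\sqrt{n}$, and \eqref{I-nu} yields the result.
\end{proof}

Together with Theorems~\ref{T-K}, \ref{T-linear} and \ref{T-gap}, this determines the order of the error for all planes and for rectilinear distance.

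\begin{corollary}
\label{C-plane}
For a normed plane $X$, the following statements hold:
\begin{enumerate}
\item If the unit disc is a parallelogram, then $K_{X}(n)=1$.
\item If it is any other polygon, then $K_{X}(n)=\Theta(\sqrt{n})$.
\item If it is not a polygon, then $K_{X}(n)=n-1$.
\end{enumerate}
For $X=\ell_{1}^{d}$ with fixed $d\geq3$, we have $K_{X}(n)=\Theta(\sqrt{n})$.
\end{corollary}

The leading constant can be found for the tropical (Hilbert projective) distance on the plane. Here $X$ is $\mathbb{R}^{3}$ modulo the vector $(1,1,1)$, and the norm is the largest coordinate minus the smallest one. The unit disc is a hexagon.

\begin{theorem}
\label{T-hex}
For the tropical distance on the plane,
$$
\sqrt{3n/2}-4\leq K_{X}(n)\leq\sqrt{3n/2}+1.
$$
\end{theorem}
\begin{proof}
The dual vertices are $\pm\phi_{a}$, where $\phi_{1}=(1,-1,0)$, $\phi_{2}=(0,1,-1)$ and $\phi_{3}=(-1,0,1)$. The vectors $u_{a}$ with the same coordinates have norm $2$, and their differences have norm $3$. With $G_{a}=\phi_{a}$, they form a junction, and Lemma~\ref{L-honey} gives the lower bound.

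For the upper bound, choose coordinates in which the $\phi_{a}$ are Euclidean unit vectors at angles of $120^{\circ}$, and follow the previous proof up to \eqref{I-nu}. Since $\sum_{a}\nu_{a}(i)\phi_{a}=0$, the three numbers $\nu_{a}(i)$ have a common value $\tau_{i}$.

Let the polygon of $\mathcal{F}_{i}$ attain its minimal width $\omega$ in the direction of a Euclidean unit vector $h$, and put $h_{a}=\phi_{a}\cdot h$. The equalities $\sum_{a}h_{a}=0$ and $\sum_{a}h_{a}^{2}=3/2$ imply $\sum_{a}|h_{a}|\geq\sqrt{3}$. Each expansion \eqref{E-c} has the form $F=\alpha\phi_{a}-\beta\phi_{a'}$ with $\alpha,\beta\geq0$ and $a\ne a'$, and
$$
\bigl|\alpha|h_{a}|-\beta|h_{a'}|\bigr|\leq|\alpha h_{a}-\beta h_{a'}|=|F\cdot h|.
$$
Summation over $F\in\mathcal{F}_{i}$ gives
$$
\sqrt{3}\,|\tau_{i}|\leq\Bigl|\sum_{a}|h_{a}|\nu_{a}(i)\Bigr|\leq\sum_{F}|F\cdot h|=2\omega.
$$
By P\'{a}l's inequality, $A(\mathcal{F}_{i})\geq\sqrt{3}\,\tau_{i}^{2}/4$.

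Now split every load $L_{i}$ into its components $c_{a}(L_{i})\phi_{a}$. The new family bounds a hexagon, possibly degenerate, of perimeter $\Lambda=1$. The loads in the angle between two adjacent dual vertices form a convex chain that cuts off a corner of this hexagon. The polygon of $\mathcal{L}$ is thus inscribed in the hexagon, and $A(\mathcal{L})\leq\sqrt{3}/24$.

From \eqref{I-area}, we obtain $\sum_{i}\tau_{i}^{2}\leq1/6$. The sum in \eqref{I-nu} is therefore $3\sum_{i}|\tau_{i}|\leq3\sqrt{n/6}=\sqrt{3n/2}$.
\end{proof}

\subsection{An Example in Three Dimensions}

The above results might suggest that the error is $O(\sqrt{n})$ for every polyhedral norm. We show that this is false.

\begin{theorem}
\label{T-3D}
There is a norm on $X=\mathbb{R}^{3}$, whose unit ball is a polytope with $14$ facets, such that $K_{X}(n)\geq n/312$ for all $n$.
\end{theorem}
\begin{proof}
Put $\varepsilon=1/1000$, and let the norm be the largest absolute value of the seven functionals
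\begin{gather*}
\psi=(4+\varepsilon,0,0),\\
\phi_{1}=(4,1,0),\qquad\phi_{2}=(4,1,25\varepsilon),\qquad\phi_{3}=(-4,1,0),\\
\chi_{1}=(0,3,1),\qquad\chi_{2}=(3,-2,1),\qquad\chi_{3}=(-3,-2,1).
\end{gather*}
We use the vectors
\begin{gather*}
w=(1,0,0),\\
u_{1}=(2,5\varepsilon,-1),\qquad u_{2}=(2,-10\varepsilon,1),\qquad u_{3}=(-4,5\varepsilon,0),\\
v_{1}=(0,4,0),\qquad v_{2}=(1,-2,0),\qquad v_{3}=(-1,-2,0),
\end{gather*}
which satisfy $u_{1}+u_{2}+u_{3}=v_{1}+v_{2}+v_{3}=0$. The functionals take the following values:
{\footnotesize
$$
\begin{array}{c|ccccccc}
&\psi&\phi_{1}&\phi_{2}&\phi_{3}&\chi_{1}&\chi_{2}&\chi_{3}\\ \hline
w&4+\varepsilon&4&4&-4&0&3&-3\\
u_{1}&8+2\varepsilon&8+5\varepsilon&8-20\varepsilon&-8+5\varepsilon&-1+15\varepsilon&5-10\varepsilon&-7-10\varepsilon\\
u_{2}&8+2\varepsilon&8-10\varepsilon&8+15\varepsilon&-8-10\varepsilon&1-30\varepsilon&7+20\varepsilon&-5+20\varepsilon\\
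u_{3}&-16-4\varepsilon&-16+5\varepsilon&-16+5\varepsilon&16+5\varepsilon&15\varepsilon&-12-10\varepsilon&12-10\varepsilon\\
v_{1}&0&4&4&4&12&-8&-8\\
v_{2}&4+\varepsilon&2&2&-6&-6&7&1\\
v_{3}&-4-\varepsilon&-6&-6&2&-6&1&7
\end{array}
$$}%
Each diagonal entry exceeds the absolute values of the other entries in its row. Hence all seven functionals have norm one and define pairs of facets. Each of the seven vectors is smooth, and the corresponding functional is aligned with all vectors close to it.

We expand the loads of a network in the basis $\psi,\phi_{1},\chi_{1}$. A functional $(f_{1},f_{2},f_{3})$ has the coordinates
\begin{equation}
\frac{f_{1}-4f_{2}+12f_{3}}{4+\varepsilon},\qquad f_{2}-3f_{3},\qquad f_{3}.
\label{E-coord}
\end{equation}
Let $T_{\psi}$, $T_{\phi}$ and $T_{\chi}$ be the sums of the positive parts of these coordinates over all loads. Since the loads are balanced, the negative parts have the same sums, and so $\Lambda\leq2(T_{\psi}+T_{\phi}+T_{\chi})$. We also put $S=T_{\phi}+5T_{\chi}$.

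We need an operation of \emph{insertion}. Let $(\xi,u)$ be one of the pairs $(\psi,w)$, $(\phi_{1},u_{1})$, $(\chi_{1},v_{1})$, let $t_{i}$ be the $\xi$-coordinate of $L_{i}$, and let $T$ be the sum of the positive $t_{i}$. Take two new nodes $y$ and $y+u$. Move the network by a positive homothety, with the forces unchanged, into a small neighborhood of the midpoint between them. If $t_{i}>0$, add an arc from node $i$ to $y+u$, and if $t_{i}<0$, an arc from $y$ to node $i$. In both cases, the force is $|t_{i}|\xi$.

If the neighborhood is small enough, the new forces are aligned with their arcs. The $\xi$-coordinates of the old loads vanish, and their other coordinates do not change. The nodes $y$ and $y+u$ receive the loads $-T\xi$ and $T\xi$, just as from a single arc with force $T\xi$.

A round of the construction consists of three steps.

\emph{Step 1.} Take nodes at $0$, $w$ and $2w$. Insert one copy of the network between $0$ and $w$, and another between $w$ and $2w$. The loads at $w$ cancel. Thus $T_{\psi}$ is unchanged, whereas $T_{\phi}$, $T_{\chi}$ and $S$ are doubled.

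\emph{Step 2.} Take a triangle with the consecutive side vectors $v_{1},v_{2},v_{3}$. Insert the network in place of the first side, and make the other sides arcs with forces $T_{\chi}\chi_{2}$ and $T_{\chi}\chi_{3}$. The loads at the vertices are $T_{\chi}$ times
$$
\chi_{1}-\chi_{2}=(-3,5,0),\qquad\chi_{2}-\chi_{3}=(6,0,0),\qquad\chi_{3}-\chi_{1}=(-3,-5,0).
$$
By \eqref{E-coord}, the new sums are
$$
T_{\chi}'=0,\qquad T_{\phi}'=T_{\phi}+5T_{\chi},\qquad T_{\psi}'\leq T_{\psi}+6T_{\chi}.
$$
In particular, $S$ is unchanged and now equals $T_{\phi}'$.

\emph{Step 3.} Do the same with the triangle $u_{1},u_{2},u_{3}$ and the forces $T_{\phi}\phi_{2}$ and $T_{\phi}\phi_{3}$, where the sums refer to the result of Step 2. The loads at the vertices are $T_{\phi}$ times
$$
\phi_{1}-\phi_{2}=(0,0,-\tfrac{1}{40}),\qquad\phi_{2}-\phi_{3}=(8,0,\tfrac{1}{40}),\qquad\phi_{3}-\phi_{1}=(-8,0,0).
$$
The new sums are
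$$
T_{\chi}'=T_{\phi}/40,\qquad T_{\phi}'=3T_{\phi}/40,\qquad T_{\psi}'\leq T_{\psi}+3T_{\phi},
$$
and so $S$ is divided by $5$.

In total, a round replaces $n$ nodes by $2n+9$, and $S$ by $2S/5$. It increases $T_{\psi}$ by at most $6(2S/5)+3(2S)\leq9S$.

We start with a star whose arcs lead from the center $0$ to $u_{1}$, $-u_{3}$ and $-w$. Their forces are $\phi_{1}$, $-\phi_{3}$ and $-8\psi/(4+\varepsilon)$, which have zero sum, and all three arcs are marked. No path through the center is geodesic, because the three vectors are smooth and no two of their aligned functionals of norm one are opposite. For the star, $W>3$, $T_{\psi}<2$ and $S=1$.

After $m$ rounds, the network has $n_{m}=13\cdot2^{m}-9$ nodes and contains $2^{m}$ copies of the star. Moreover,
$$
W>3\cdot2^{m},\qquad S\leq1,\qquad T_{\psi}\leq2+9\sum_{j\geq0}(2/5)^{j}=17,\qquad\Lambda\leq36.
$$
The centers of the stars have zero loads, and so never receive new arcs. A center can therefore lie on a geodesic path only as an end, and such a path contains at most two marked arcs. Lemma~\ref{L-lower} with $k=2$ gives $K_{X}(n_{m})\geq2^{m}/12$.

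If $n_{m}\leq n<n_{m+1}$, then $n<26\cdot2^{m}$, and hence $K_{X}(n)\geq n/312$. For $n<4$, the bound is trivial.
\end{proof}

\section{Application to Location Analysis}
\label{S-ALA}

The location model in \cite{K14} allows several given points and additive constants. To include them, let facility $i$ serve a finite non-empty set of points $r_{ik}\in X$ with addends $w_{ik}\geq0$, and consider the problem
\begin{equation}
\begin{aligned}
&\text{minimize}&&\max_{i,k}\bigl(\|x_{i}-r_{ik}\|+w_{ik}\bigr),\\
&\text{subject to}&&\|x_{i}-x_{j}\|+b_{ij}\leq0,\qquad i,j=1,\ldots,n.
\end{aligned}
\label{P-many}
\end{equation}
Its tropical value is
$$
\widehat{\theta}=\frac{1}{2}\max_{i,j,k,l}\bigl(b_{ij}^{\ast}+\|r_{ik}-r_{jl}\|+w_{ik}+w_{jl}\bigr).
$$
For $X=\mathbb{R}$, this is $(\bm{q}^{-}\bm{B}^{\ast}\bm{p})^{1/2}$ with $p_{i}=\max_{k}(r_{ik}+w_{ik})$ and $q_{i}=\min_{k}(r_{ik}-w_{ik})$. The number of given points has almost no effect on the error.

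\begin{corollary}
The minimum in \eqref{P-many} is at least $\widehat{\theta}$. The supremum of its ratio to $\widehat{\theta}$, over the problems with $\widehat{\theta}>0$, lies between $K_{X}(n)$ and $K_{X}(n)+2$.
\end{corollary}
\begin{proof}
The first claim follows from the triangle inequality. The supremum is at least $K_{X}(n)$, since \eqref{P-main} is a special case of \eqref{P-many}. Finally, solve \eqref{P-main} for the points $r_{i1}$, whose tropical value is at most $\widehat{\theta}$. The solution satisfies
$$
\|x_{i}-r_{ik}\|+w_{ik}\leq\|x_{i}-r_{i1}\|+\bigl(\|r_{i1}-r_{ik}\|+w_{ik}\bigr)\leq(K_{X}(n)+2)\widehat{\theta},
$$
as required.
\end{proof}

Formula \eqref{E-theta} computes the Kleene star and then examines the facilities two at a time. One may try to repair it by examining larger groups. For $2\leq k\leq n$, restrict problem \eqref{P-main} to each group of $k$ facilities, with the constraints given by the corresponding submatrix of $\bm{B}^{\ast}$. Let $\mu_{k}$ be the largest of the exact minima so obtained. Then $\theta\leq\mu_{k}\leq\mu$.

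\begin{corollary}
The supremum of $\mu/\mu_{k}$ over the problems with $\theta>0$ is at least $K_{X}(n)/K_{X}(k)$. For fixed $k$, it tends to infinity with $n$ for every non-Chebyshev norm. For a non-polyhedral norm, it is at least $(n-1)/(k-1)$.
\end{corollary}
\begin{proof}
A principal submatrix of $\bm{B}^{\ast}$ is its own Kleene star. Each restricted problem thus has a tropical value at most $\theta$, and $\mu_{k}\leq K_{X}(k)\theta$. It remains to apply Theorems~\ref{T-linear} and~\ref{T-gap}.
\end{proof}

The results can also be read as stability estimates. Suppose that a layout of $n$ facilities exceeds each shortest-path bound $-b_{ij}^{\ast}$ by at most $2\varepsilon$. Then it can be made feasible by moving each facility by at most $K_{X}(n)\varepsilon$, and no smaller factor suffices for all layouts.

\section*{Conclusions}

We have measured the error of the tropical formula for minimax location under bounds on mutual distances. The formula is exact for Chebyshev norms, and loses a factor of at least $\sqrt{n/2}-2$ in the worst case for every other finite-dimensional norm. The loss has been found exactly for non-polyhedral norms, up to a constant factor for all planes and for rectilinear distance, and up to an additive constant for the tropical distance on the plane. These bounds concern the accuracy of the formula, and not the difficulty of the problem, which is a convex program.

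For polyhedral norms in three or more dimensions, both orders $\sqrt{n}$ and $n$ occur, and we have not obtained a classification. We do not know whether intermediate orders are possible, or what the order is for the tropical distance in these dimensions.

\begin{thebibliography}{99}

\bibitem{AA}
W.~K. Allard and F.~J. Almgren, ``The structure of stationary one dimensional varifolds with positive density,'' \emph{Invent. Math.} \textbf{34} (1976) 83--97.

\bibitem{Basso}
G.~Basso, ``Lipschitz extensions to finitely many points,'' arXiv:1707.06593.

\bibitem{Butkovic}
P.~Butkovi\v{c}, \emph{Max-linear Systems: Theory and Algorithms}. Springer, 2010.

\bibitem{CG}
R.~A. Cuninghame-Green, \emph{Minimax Algebra}. Springer, 1979.

\bibitem{EHR}
J.~Elzinga, D.~Hearn, and W.~D. Randolph, ``Minimax multifacility location with Euclidean distances,'' \emph{Transp. Sci.} \textbf{10} (1976) 321--336.

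\bibitem{EFT}
E.~Erkut, R.~L. Francis, and A.~Tamir, ``Distance-constrained multifacility minimax location problems on tree networks,'' \emph{Networks} \textbf{22} (1992) 37--54.

\bibitem{FLR}
R.~L. Francis, T.~J. Lowe, and H.~D. Ratliff, ``Distance constraints for tree network multifacility location problems,'' \emph{Oper. Res.} \textbf{26} (1978) 570--596.

\bibitem{Hanner}
O.~Hanner, ``Intersections of translates of convex bodies,'' \emph{Math. Scand.} \textbf{4} (1956) 65--87.

\bibitem{HL}
A.~B. Hansen and \AA.~Lima, ``The structure of finite dimensional Banach spaces with the 3.2. intersection property,'' \emph{Acta Math.} \textbf{146} (1981) 1--23.

\bibitem{KT}
A.~Knutson and T.~Tao, ``The honeycomb model of $GL_{n}(\mathbb{C})$ tensor products I: Proof of the saturation conjecture,'' \emph{J. Amer. Math. Soc.} \textbf{12} (1999) 1055--1090.

\bibitem{K14}
N.~Krivulin, ``Complete solution of a constrained tropical optimization problem with application to location analysis,'' in \emph{Relational and Algebraic Methods in Computer Science}, Lecture Notes in Computer Science \textbf{8428}, pp.~362--378. Springer, 2014. arXiv:1311.2795.

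\bibitem{K17}
N.~Krivulin, ``Using tropical optimization to solve constrained minimax single-facility location problems with rectilinear distance,'' arXiv:1511.07549.

\bibitem{K20}
N.~Krivulin, ``Algebraic solution of minimax single-facility constrained location problems with Chebyshev and rectilinear distances,'' arXiv:1810.10255.

\bibitem{Maxwell}
J.~C. Maxwell, ``On reciprocal figures and diagrams of forces,'' \emph{Philos. Mag.} \textbf{27} (1864) 250--261.

\bibitem{Nachbin}
L.~Nachbin, ``A theorem of the Hahn--Banach type for linear transformations,'' \emph{Trans. Amer. Math. Soc.} \textbf{68} (1950) 28--46.

\bibitem{Pal}
J.~P\'{a}l, ``Ein Minimumproblem f\"{u}r Ovale,'' \emph{Math. Ann.} \textbf{83} (1921) 311--319.

\bibitem{Serre}
D.~Serre, ``Hard spheres dynamics: weak vs strong collisions,'' \emph{Arch. Ration. Mech. Anal.} \textbf{240} (2021) 243--264.

\bibitem{YB}
I.~M. Yaglom and V.~G. Boltyanskii, \emph{Convex Figures}. Holt, Rinehart and Winston, 1961.

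\end{thebibliography}

\end{document}
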